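\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\Fbar}{\overline{F}}
\newcommand{\Gbar}{\overline{G}}
\newcommand{\Hbar}{\overline{H}}
\newcommand{\Lbar}{\overline{\Lambda}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\EE}{{\rm E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\halmos}{\quad\hfill\mbox{$\Box$}}

\begin{document}

\title{The Price of Sufficient Follow-up\\ in Survival Data with Cured Individuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A proportion $q\in(0,1)$ of a population is cured, and the rest have a continuous lifetime distribution $F$. Individuals may be lost to follow-up at independent times, whose distribution is continuous with infinite right endpoint. An investigator with budget $B$ pays for each enrolment and each unit of person-time, and may censor by any sequential rule. We show that the local asymptotic minimax mean squared error for estimating $q$ is $V/B$, with $V$ explicit. A single two-stage rule, followed by the Kaplan--Meier estimator, comes within any prescribed factor greater than 1 of this bound whenever $V<\infty$, with no further assumption on the tails. Greenwood's interval is then asymptotically valid. Under a moment condition the bound is attained exactly.

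When there is no loss to follow-up, no rule attains the bound for all $(q,F)$ with $V<\infty$, and no censoring scheme fixed in advance attains even the order $1/B$ for all of them. In the same setting, if $F$ is a von Mises distribution in the Gumbel domain with infinite right endpoint, the optimal censoring hazard is asymptotically half the hazard of $F$.
\end{abstract}

\section{Introduction}\label{intro}

The final height of the Kaplan--Meier estimator (KME) of a survival curve is the standard estimate of the proportion of cured individuals. It can be trusted only if follow-up has been sufficient, and the evidence for that lies in the level stretch beyond the largest uncensored lifetime. Maller and Resnick \cite{MR} found the limit laws of the length of this stretch and of the number of observations on it, for lifetime and censoring distributions in the Gumbel domain of attraction. Both laws depend on one parameter, the limiting ratio $\kappa$ of the censoring hazard to the lifetime hazard.

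Censoring is partly the investigator's choice, and so is $\kappa$. Light censoring wastes observation on people who will never fail, while heavy censoring misses late failures. In this paper we ask how much follow-up is needed to estimate the cured proportion to a given accuracy, and whether it can be arranged without knowing the tail of the lifetime distribution. We find the exact asymptotic cost. We then show that ignorance of the tail can be overcome by spending an arbitrarily small fixed share of the budget, and that in general this share cannot tend to zero.

\subsection{The Data Model}\label{model}

Let $(T_i^*)$ and $(U_i)$ be independent sequences of i.i.d.\ variables in $(0,\infty]$. They are the lifetimes and the times of loss to follow-up, measured from enrolment. We call time since enrolment \emph{age}. The lifetimes follow the mixture cure model
\[
S(t):=P[T_i^*>t]=1-pF(t),\qquad q:=1-p,
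\]
where $F$ is the proper distribution of the susceptibles. The $U_i$ have distribution $G$, which may be improper; $G\equiv0$ means that nobody is lost. Write $\Fbar=1-F$ and $\Gbar=1-G$. We assume throughout that
\begin{equation}\label{standing}
0<p<1,\qquad F\text{ and }G\text{ are continuous},\qquad \Gbar(t)>0\text{ for all }t<\infty .
\end{equation}
Put $T_i=T_i^*\wedge U_i$ and $\Hbar=S\Gbar$. The cumulative hazard $\Lambda=-\log S$ defines a finite, nonzero, continuous measure. It determines $(p,F)$, and $q=e^{-\Lambda(\infty)}$.

The investigator withdraws individual $i$ at an age $W_i$, where $W_i=0$ means that $i$ is not enrolled. What is seen is $T_i\wedge W_i$, and whether observation ended in failure, loss or withdrawal. An enrolment costs $c>0$ and a unit of person-time costs 1. We require, on every outcome,
\begin{equation}\label{budget}
\sum_i\bigl(c\,1_{[W_i>0]}+T_i\wedge W_i\bigr)\le B .
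\end{equation}

Decisions may depend on everything observed so far. To formalise this, let $\nu=\lfloor B/c\rfloor$. For $w\in[0,B]^\nu$, let $\mathcal F_w$ be generated by an independent randomisation variable $\xi$ and the history of each individual $i\le\nu$ up to age $w_i$. A \emph{design} is a random vector $W\in[0,B]^\nu$ which satisfies \eqref{budget} and has $[W\le w]\in\mathcal F_w$ for all $w$. An estimator $\wh q\in[0,1]$ must be measurable with respect to
\[
\mathcal F_W=\{E:\ E\cap[W\le w]\in\mathcal F_w\text{ for all }w\}.
\]
A \emph{procedure} gives a design and an estimator for each $B$. We study its normalised risk on neighbourhoods of $\Lambda$, keeping $G$ fixed:
\[
R_B(\Lambda)=B\,\EE_\Lambda(\wh q-q)^2,\qquad
\mathcal N_\delta=\{\Lambda':\ e^{-\delta}\le \rmd\Lambda'/\rmd\Lambda\le e^{\delta}\}.
\]

Three functions describe the problem:
\begin{equation}\label{ACx}
A(t)=c+\int_0^t\Hbar(s)\,\rmd s,\qquad
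C(t)=\int_0^t\frac{\rmd\Lambda}{\Hbar},\qquad
x(t)=\frac{A(t)}{\Hbar(t)} .
\end{equation}
Here $A(t)$ is the mean cost of an individual due for withdrawal at age $t$, and $x(t)$ is the mean cost of bringing one individual to age $t$. A \emph{schedule} is a non-increasing function $\phi\ge0$ on $[0,\infty)$, and its cost is
\[
|\phi|=c\,\phi(0)+\int_0^\infty\phi\,\rmd A .
\]
Suppose $|\phi|=1$, and $B\phi(0)$ individuals receive i.i.d.\ withdrawal times with tail $\phi/\phi(0)$. The mean cost is then $B$, and the usual variance formula for the final height of the KME gives $B^{-1}q^2\int\rmd C/\phi$. This suggests defining
\begin{equation}\label{V}
J=\inf_{0<|\phi|<\infty}\ |\phi|\int_0^\infty\frac{\rmd C}{\phi},\qquad V=q^2J\in(0,\infty].
\end{equation}
The infimum is evaluated in Theorem \ref{th:lcm}. Our main result is the following.

\begin{theorem}\label{th:main}
Assume \eqref{standing} and let $B\to\infty$.
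\begin{enumerate}
\item For every procedure and every $\delta>0$, whether or not $V$ is finite,
\[
\liminf_{B\to\infty}\ \sup_{\Lambda'\in\mathcal N_\delta}R_B(\Lambda')\ge V .
\]
\item Fix $0<\eta<1/3$. The two-stage procedure $\mathcal P_\eta$ of Section \ref{NOT} depends only on $B$, $c$ and $\eta$, and its estimator is the final height of a KME. It is consistent, and whenever $V<\infty$ it satisfies
\begin{equation}\label{upper}
\lim_{\delta\downarrow0}\ \limsup_{B\to\infty}\ \sup_{\Lambda'\in\mathcal N_\delta}R_B(\Lambda')\le\frac{V}{1-3\eta}.
\end{equation}
\item Let $\wh\sigma$ be Greenwood's standard error in $\mathcal P_\eta$. Whenever $V<\infty$,
\[
\frac{\wh q-q}{\wh\sigma}\Rightarrow N(0,1)
\quad\text{and}\quad
V-o_P(1)\le B\wh\sigma^2\le\frac{V}{1-3\eta}+o_P(1).
\]
\item Suppose that
\begin{equation}\label{moment}
\int_0^\infty x(t)^{1+a}\,F(\rmd t)<\infty\quad\text{for some }a>0 .
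\end{equation}
Then $V<\infty$, and with $\eta=1/\log B$ Parts 2 and 3 hold with $V$ in place of $V/(1-3\eta)$. In particular $\sqrt B(\wh q-q)\Rightarrow N(0,V)$.
\end{enumerate}
\end{theorem}

Thus a small standard error $\sigma$ costs about $V/\sigma^2$. The only tail condition in Parts 2 and 3 is $V<\infty$, which Part 1 shows to be necessary. No domain of attraction, smoothness or bound on the susceptible lifetimes is assumed. When $G\equiv0$, condition \eqref{moment} says that $F$ has a finite moment of some order greater than 1.

In Section \ref{s3} we show that the factor $1/(1-3\eta)$ cannot be removed in general, and that censoring must respond to the data. Section \ref{appl} identifies the best value of $\kappa$ and discusses earlier work. The preliminary results of Section \ref{NOT} are proved in Section \ref{pfp}, Theorem \ref{th:main} in Section \ref{pfmain}, and Theorem \ref{th:imp} in Section \ref{pfimp}.

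\section{Notation and Preliminary Results}\label{NOT}

Write $\Lbar(t)=\Lambda(\infty)-\Lambda(t)$. Since $q\le S\le1$, the measures $\rmd\Lambda$ and $\rmd F$ are within constant factors of each other. In integrals, $1/0=\infty$ and $0\cdot\infty=0$.

\medskip\noindent{\it The optimal schedule.}\
If $C(\infty)=\infty$ then $J=\infty$, because $J\ge c\,C(\infty)$. Otherwise, plot $C$ against $A$: set $\Gamma(z)=0$ for $0\le z\le c$, $\Gamma(A(t))=C(t)$, and $\Gamma(z)=C(\infty)$ for $z\ge A(\infty)$. Let $\wt\Gamma$ be the least concave majorant of $\Gamma$ on $[0,\infty)$, and let $\rho$ be its left derivative.

\begin{theorem}[Evaluation of the bound]\label{th:lcm}\
\begin{enumerate}
\item If $C(\infty)<\infty$, then
\begin{equation}\label{formula}
J=\Bigl(\int_0^\infty\sqrt{\rho(z)}\,\rmd z\Bigr)^2 .
\end{equation}
When $J<\infty$, the schedule $\phi^*(t)=\sqrt{\rho(A(t))/J}$ has $|\phi^*|=1$ and $\int\rmd C/\phi^*=J$. This part holds for any continuous, strictly increasing $A$ with $A(0)=c$ and any finite nonzero measure $C$ on $(0,\infty)$, atoms allowed.
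\item In all cases, for each $j<\sqrt J$ there is a bounded $h\ge0$ of bounded support with
\begin{equation}\label{dual}
\int h\,\rmd\Lambda>j
\quad\text{and}\quad
\int\phi\,h^2\,\Hbar\,\rmd\Lambda\le|\phi|\ \text{ for every schedule }\phi .
\end{equation}
\end{enumerate}
\end{theorem}

Every schedule has $\phi(t)A(t)\le|\phi|$. Consequently
\begin{equation}\label{xint}
\int_0^\infty x\,\rmd\Lambda=\int_0^\infty A\,\rmd C\le J .
\end{equation}
If $U_1$ has finite mean, the choice $\phi\equiv1$ shows that $V<\infty$ if and only if $\int\rmd F/\Gbar<\infty$. This is the familiar condition in the central limit theory of the KME \cite{Gill,MZ92}. The next result treats the opposite case. Let $I_0=(0,1]$ and $I_k=(2^{k-1},2^k]$ for $k\ge1$.

\begin{theorem}[Finiteness of the bound]\label{th:fin}
Suppose $G\equiv0$. Then
\[
V<\infty
\iff \|\Lambda\|:=\sum_{k\ge0}\sqrt{2^k\Lambda(I_k)}<\infty
\iff \int_1^\infty\sqrt{\Fbar(t)/t}\;\rmd t<\infty .
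\]
\end{theorem}

\medskip\noindent{\it Sequential designs.}\
Given a design, let $Y(t)=\#\{i:T_i\wedge W_i\ge t\}$ for $t>0$, let $Y(0)$ be the number enrolled, and put $y(t)=\EE Y(t)$.

\begin{theorem}[Cost and information]\label{th:seq}
Every design has the following properties.
\begin{enumerate}
\item The function $y/\Hbar$ is non-increasing, and $c\,y(0)+\int_0^\infty y(t)\,\rmd t\le B$.
\item Let $\rmd\Lambda'=u\,\rmd\Lambda$ with $u\ge0$ bounded. On $\mathcal F_W$,
\[
\frac{\rmd P_{\Lambda'}}{\rmd P_\Lambda}
=\exp\Bigl\{-\int(u-1)Y\,\rmd\Lambda\Bigr\}\prod_{\text{observed failures}}u(T_i).
\]
\item Let $\rmd\Lambda_\theta=e^{\theta h}\rmd\Lambda$ with $h$ bounded, and let $q_\theta$, $y_\theta$ correspond to $\Lambda_\theta$. Let $\pi$ be a $C^1$ probability density on a compact interval, vanishing at its ends, with $I_\pi=\int\pi'^2/\pi<\infty$. Then, for every estimator,
\begin{equation}\label{vt}
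\int R_B(\Lambda_\theta)\pi(\theta)\,\rmd\theta\ge
\frac{B\bigl(\int(\rmd q_\theta/\rmd\theta)\,\pi(\theta)\,\rmd\theta\bigr)^2}
{I_\pi+\int I(\theta)\pi(\theta)\,\rmd\theta},
\qquad I(\theta)=\int h^2y_\theta\,\rmd\Lambda_\theta .
\end{equation}
\end{enumerate}
\end{theorem}

\medskip\noindent{\it The procedure $\mathcal P_\eta$.}\
Put
\[
m=\lceil\sqrt B\,\rceil,\qquad b=\frac{\eta B}{2m}.
\]
We take $B$ so large that $b>c$. For smaller budgets the procedure is arbitrary.

\smallskip\noindent{\bf Stage 1.}\
Open $2m$ stations, each with an allowance $b$. A station follows one individual at a time, enrols a new one after each failure or loss, and closes when it can pay no more. Let $L_j$ be the greatest age reached at station $j$, and let $L$ be the $m$th largest of the $L_j$.

For $0<t\le L$, select the $m$ stations of lowest index having $L_j\ge t$. At each of them, select the first individual who reached age $t$. Let the counting process $N_u$ jump at $t$ if one of these individuals fails at age $t$, and let $N$ jump if one of them fails or is lost at age $t$. Estimate $\Hbar$, $A$ and $C$ by
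\[
\wh H(t)=e^{-N(t\wedge L)/m},\qquad
\wh A(t)=c+\int_0^t\wh H(s)\,\rmd s,\qquad
\wh C(t)=\int_{(0,t\wedge L]}\frac{\rmd N_u}{m\wh H}.
\]
Let $\wh J$ and $\wh\phi$ be the value and the schedule given by Theorem \ref{th:lcm} for $(\wh A,\wh C)$. If $\wh C\equiv0$, set both to zero.

\smallskip\noindent{\bf Stage 2.}\
Use the schedule
\begin{equation}\label{phi}
\phi=(1-3\eta)\wh\phi+\eta\psi,\qquad
\psi(t)=\frac{1_{[t\le L]}}{2\sqrt{\wh A(t)\wh A(L)}} .
\end{equation}
That is, draw $n=\lceil B\phi(0)\rceil$ independent withdrawal times with $P[W_i\ge t]=B\phi(t)/n$ for $t>0$, and enrol a new individual for each positive one. Let $\wh q$ be the value at $L$ of the Kaplan--Meier survival curve of these individuals. Let $\wh\sigma^2=\wh q^{\,2}\sum 1/\{Y(T_i)(Y(T_i)-1)\}$, where the sum is over their observed failures and $Y$ refers to Stage 2 alone. If this stage is about to cost more than $(1-\eta)B$, stop it and report $\wh q=0$.

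\smallskip
The rule respects \eqref{budget}. The plug-in schedule $\wh\phi$ vanishes beyond the largest uncensored lifetime counted in Stage 1. The term $\psi$ keeps individuals under observation along the level stretch that follows.

\section{The Cost of the Level Stretch}\label{s3}

Once all the susceptibles have failed, further follow-up does nothing to reduce the variance. One might hope to let the share of the budget spent in this way tend to zero. Part 4 of Theorem \ref{th:main} does so under a moment condition, but it cannot be done on the whole set where $V<\infty$.

\begin{theorem}\label{th:imp}
Let $G\equiv0$. Suppose a procedure has $\limsup_BR_B(\Lambda)<\infty$ for every $(p,F)$ which satisfies \eqref{standing} and has $V<\infty$.

(i)\ There are $\alpha>0$ and a pair $(p,F)$, with $F$ of bounded support, for which
\[
y(\alpha\sqrt B)\ge\alpha\sqrt B\ \text{ for all large }B,
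\qquad\text{and}\qquad
\limsup_{B\to\infty}R_B(\Lambda)>V .
\]

(ii)\ The withdrawal times of the procedure cannot be fixed in advance. That is, $W$ cannot be a function of $\xi$ alone for every $B$.
\end{theorem}

By (i), no procedure has $\limsup_BR_B\le V$ everywhere, even pointwise. So Part 2 of Theorem \ref{th:main} is best possible. Moreover, a procedure with the right rate everywhere must, for some bounded $F$, keep on average at least a constant times $\sqrt B$ individuals under observation along a level stretch of length of order $\sqrt B$. These are the two statistics of \cite{MR}, and their product is a fixed share of the budget.

By (ii), censoring times drawn independently of the data cannot give the right rate everywhere. This is so for every estimator, even if the censoring distribution changes with $B$.

\section{Examples and Applications}\label{appl}

\subsection{The best value of the parameter $\kappa$}

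Use the notation of \cite{MR}. Suppose $F$ has infinite right endpoint and, for large $t$, a positive $C^1$ reciprocal hazard $f$. Suppose $G$ has, for large $t$, a continuous hazard $1/g$, which may be zero. Assume
\begin{equation}\label{vm}
f'(t)\to\gamma\in[0,\infty),\qquad f(t)/g(t)\to\kappa\in[0,\infty).
\end{equation}
The case $\gamma=0$ is the von Mises condition for the Gumbel domain, and $\gamma>0$ is the one for the Fr\'echet domain. Under the optimal schedule, loss and withdrawal together produce a censoring distribution with tail $\Gbar\phi^*/\phi^*(0)$.

\begin{theorem}\label{th:kappa}
Assume \eqref{standing} and \eqref{vm}. If $\gamma\vee\kappa>1$ then $V=\infty$. If $\gamma\vee\kappa<1$ then \eqref{moment} holds. In the latter case, provided $\kappa\ne(1+\gamma)/2$, the ratio of the optimal total censoring hazard to the hazard of $F$ tends to
\[
\kappa^*=\max\Bigl(\kappa,\frac{1+\gamma}{2}\Bigr).
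\]
\end{theorem}

In the Gumbel domain, then, individuals should be withdrawn just fast enough to raise the balance parameter to $1/2$. If losses alone give $1/2<\kappa<1$, withdrawals should eventually cease.

\subsection{Particular distributions}

\noindent{\it The exponential distribution.}\
Let $\Fbar(t)=e^{-\mu t}$ and $G\equiv0$. Then $C=1/S-1$, and $\rmd C/\rmd A=p\mu e^{-\mu t}/S^3$ is unimodal. Everyone should be followed to the age $t_0$ which maximises $C/A$. After that, $\phi^*$ is proportional to $e^{-\mu t/2}S^{-3/2}$. Formula \eqref{formula} gives
\[
V=q^2\Bigl(\sqrt{A(t_0)C(t_0)}+\frac{2}{\sqrt\mu}\,{\rm arsinh}\sqrt{pe^{-\mu t_0}/q}\Bigr)^2 .
\]
If instead losses occur at a constant rate $\mu'>0$, then $V<\infty$ exactly when $\mu'<\mu$.

\medskip\noindent{\it Other distributions.}\
Let $G\equiv0$. The Weibull, gamma and lognormal distributions have $\gamma=0$, so $\kappa^*=1/2$. The log-logistic with shape $a>1$ has $\kappa^*=(a+1)/(2a)$. If $\Fbar(t)\sim t^{-1}(\log t)^{-a}$, then $V<\infty$ exactly when $a>2$. So a finite mean for $F$ is necessary, by \eqref{xint}, but is not sufficient.

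\medskip\noindent{\it A common cut-off.}\
Let $G\equiv0$ and follow $B/A(\ell)$ individuals to the same age $\ell$. The final height of the KME has normalised risk
\[
A(\ell)S(\ell)(1-S(\ell))+Bp^2\Fbar(\ell)^2 .
\]
Even with the best $\ell$, this is of order $\log B$ for the exponential and of order $B^{1/(1+2a)}$ for the log-logistic. The divergence is slow for light tails, so the gain there may be small at moderate budgets.

\subsection{Comments and related literature}

The cost \eqref{budget} charges for enrolment and person-time, and not for calendar time. The upper bounds are locally uniform in the sense of \eqref{upper}; they are not uniform over all $F$ with $V<\infty$. We do not treat the boundary case $p=1$, or optimal rates when $V=\infty$.

Maller and Zhou \cite{MZ92,MZ94} developed the theory of the final height of the KME and of tests for sufficient follow-up. For later work see \cite{MR,MRS,YM}. When follow-up is insufficient, \cite{EV,BBV} extrapolate using extreme value assumptions. These papers take the censoring as given. A required follow-up time is computed from a fitted parametric model in \cite{SR}. Adaptive treatment allocation with censored outcomes is studied in \cite{Wang}, and the purchase of extra follow-up for training survival models in \cite{AL}.

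Several ingredients are known from other settings. The product of cost and variance is a standard criterion in simulation \cite{GW}. Its minimisation over a random truncation level, a monotone form of Neyman allocation, is due to Rhee and Glynn \cite{RG}, and Kahal\'e \cite{Kah} solves the discrete problem by a convex hull. Formula \eqref{formula} is the continuous version of that solution. Pilot-based designs, and lower bounds over adaptive designs, appear for treatment assignment in \cite{HHK,Arm}. Ritov and Bickel \cite{RB} showed in other models that a finite information bound need not be attainable.

The new results are Theorems \ref{th:main} and \ref{th:imp}. Their main difficulty is that the optimal schedule depends on the whole tail of $F$. The mass beyond the largest uncensored lifetime of the pilot can be of order $B^{-1/2}$, which is the order of the standard error being sought.

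\section{Proofs of Theorems \ref{th:lcm}--\ref{th:seq} and \ref{th:kappa}}\label{pfp}

\noindent{\bf Proof of Theorem \ref{th:lcm}.}\
Let $C(\infty)<\infty$. Since $\Gamma(z)\le C(\infty)\min(z/c,1)$, we have $\wt\Gamma(z)=\int_0^z\rho$ and $\wt\Gamma(\infty)=\Gamma(\infty)$. For $v>0$ the set $[\rho\ge v]$ is a bounded interval $(0,z_v]$, possibly empty.

The function $\Gamma$ is upper semicontinuous, so $\wt\Gamma$ is affine near any point at which it exceeds $\Gamma$. It is not affine near $z_v$ if $z_v>0$. Hence $\Gamma(z_v)=\wt\Gamma(z_v)$ for every $v>0$. It follows that $\rmd\Gamma$ and $\rho\,\rmd z$ have the same image under $\rho$. In particular $\rmd\Gamma$ does not charge $[\rho=0]$, and
\begin{equation}\label{j0}
j_0:=\int_0^\infty\sqrt\rho\,\rmd z=\int\frac{\rmd\Gamma}{\sqrt\rho}=\int\frac{\rmd C}{\sqrt{\rho\circ A}} .
\end{equation}

We claim that $\int_{(0,z]}\rmd\Gamma/\rho\le z$ for all $z>0$. Put $v=\rho(z)$, and let $z'\le z$ be the length of the interval $[\rho>v]$. By the equality of the image measures, this interval contributes $z'$ to the integral and has $\Gamma$-mass $\wt\Gamma(z')$. On the rest of $(0,z]$ we have $\rho=v$, and the $\Gamma$-mass there is
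\[
\Gamma(z)-\wt\Gamma(z')\le\wt\Gamma(z)-\wt\Gamma(z')=v(z-z').
\]
This proves the claim. Integrating it over the level sets of a schedule $\phi$ gives
\begin{equation}\label{layer}
\int\frac{\phi\,\rmd C}{\rho\circ A}\le|\phi| .
\end{equation}
By \eqref{j0}, \eqref{layer} and the Cauchy--Schwarz inequality, $j_0^2\le|\phi|\int\rmd C/\phi$. Thus $j_0^2\le J$. If $j_0<\infty$, the schedule $\phi=\sqrt{\rho\circ A}$ has $|\phi|\le j_0$ and $\int\rmd C/\phi=j_0$. Part 1 follows.

For Part 2 take
\[
h(t)=\frac{1_{[t\le K,\ \rho(A(t))\ge1/K]}}{\Hbar(t)\sqrt{\rho(A(t))}}
\]
with $K$ large, and use \eqref{j0} and \eqref{layer}. If $C(\infty)=\infty$, take instead $h=\sqrt{c/C(K)}\,1_{[0,K]}/\Hbar$. Then $\int\phi h^2\Hbar\,\rmd\Lambda\le c\phi(0)$, and $\int h\,\rmd\Lambda=\sqrt{cC(K)}\to\infty$. \halmos

\medskip\noindent{\bf Proof of Theorem \ref{th:fin}.}\
Here $q\le\Hbar\le1$. If $\|\Lambda\|<\infty$, the schedule $\phi=\sum_k\sqrt{2^{-k}\Lambda(I_k)}\,1_{[0,2^k]}$ has $|\phi|\le(c+1)\|\Lambda\|$ and $\int\rmd C/\phi\le\|\Lambda\|/q$. Conversely, if $|\phi|$ and $\int\rmd C/\phi$ are finite, then
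\[
\Bigl(\sum_{k\ge1}\sqrt{2^k\Lambda(I_k)}\Bigr)^2
\le\sum_{k\ge1}2^k\phi(2^{k-1})\ \sum_{k\ge1}\frac{\Lambda(I_k)}{\phi(2^{k-1})}
\le\frac{4|\phi|}{q}\int\frac{\rmd C}{\phi}.
\]
This proves the first equivalence. The integral in the theorem converges together with $\sum_k\{2^k\Lbar(2^{k-1})\}^{1/2}$. The second equivalence therefore follows from
$\Lambda(I_k)^{1/2}\le\Lbar(2^{k-1})^{1/2}\le\sum_{l\ge k}\Lambda(I_l)^{1/2}$ for $k\ge1$. \halmos

\medskip\noindent{\bf Proof of Theorem \ref{th:seq}.}\
Let $0\le s<t\le B$. Take $w_i=s$ and $w_l=B$ for $l\ne i$. Then $[W_i>s]\in\mathcal F_w$, so
\[
P[T_i\wedge W_i>t]\le P[W_i>s,\,T_i>t]=P[T_i\wedge W_i>s]\,\Hbar(t)/\Hbar(s).
\]
Summing over $i$ and taking left limits gives the monotonicity in Part 1. The inequality in Part 1 is the expectation of \eqref{budget}.

Next we use optional sampling for several parameters (cf.\ \cite{Kurtz}). Let $X_w=\EE[X\mid\mathcal F_w]$ be bounded and right continuous in $w$. Round each coordinate of $W$ up to a multiple of $2^{-k}B$, obtaining $W^k$. For $E\in\mathcal F_W$ we have $E\cap[W^k=w]\in\mathcal F_w$. Hence $\EE[X1_E]=\EE[X_{W^k}1_E]$, and in the limit
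\begin{equation}\label{os}
\EE[X1_E]=\EE[X_W1_E].
\end{equation}
For a fixed $w$, the formula in Part 2 is the usual likelihood ratio for censored data. It is a bounded martingale in $w$, so \eqref{os} proves Part 2.

By Part 2, the likelihood in Part 3 is smooth in $\theta$, and it and its derivative are bounded on compact intervals. The score is $\sum_iM_i(W_i)$, where
\[
M_i(t)=h(T_i)1_{[T_i=T_i^*\le t]}-\int_0^{t\wedge T_i}h\,\rmd\Lambda_\theta .
\]
The $M_i$ are independent bounded martingales. Therefore
$(\sum_iM_i(w_i))^2-\sum_i\int_0^{w_i\wedge T_i}h^2\rmd\Lambda_\theta$
is a martingale in $w$ with mean zero. By \eqref{os}, the Fisher information equals $I(\theta)$. Now \eqref{vt} is the van Trees inequality \cite{GL}. \halmos

\medskip\noindent{\bf Proof of Theorem \ref{th:kappa}.}\
Use the variable $u=-\log\Fbar(t)$, so that $\rmd t=f\,\rmd u$. By \eqref{vm}, $f=e^{(\gamma+o(1))u}$ and $\Gbar=e^{-(\kappa+o(1))u}$. Hence
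\[
A=e^{((\gamma-\kappa)_++o(1))u},\qquad x=e^{(\gamma\vee\kappa+o(1))u}.
\]
Since $\rmd F=e^{-u}\rmd u$, the first two assertions follow, using \eqref{xint} for the first.

Now let $\gamma\vee\kappa<1$. For large $t$,
\[
\Gamma'(A(t))=\frac{p\Fbar}{fS^3\Gbar^2},\qquad
\frac{\rmd}{\rmd u}\log\Gamma'(A(t))=-1-f'+\frac{2f}{g}+\frac{3p\Fbar}{S}\to2\kappa-1-\gamma .
\]

Suppose $2\kappa<1+\gamma$. Then $\Gamma$ is concave on some $[z_1,\infty)$ with $z_1<A(\infty)$, and $\Gamma'(A(t))$ decreases strictly to 0. Fix $z_2\in(z_1,A(\infty))$. For large $t$, the tangent at $A(t)$ lies above $\Gamma$ on $[z_1,\infty)$. On $[0,z_1]$ it is at least $\Gamma(z_2)-z_2\Gamma'(A(t))$, which eventually exceeds $\Gamma(z_1)$. So $\rho(A(t))=\Gamma'(A(t))$ for large $t$. Then $\Gbar\phi^*$ is proportional to $(\Fbar/(fS^3))^{1/2}$, whose logarithmic derivative in $u$ tends to $-(1+\gamma)/2$.

Suppose $2\kappa>1+\gamma$. Then $\kappa>\gamma$, so $A(\infty)<\infty$, and $\Gamma$ is convex on some $[z_1,A(\infty)]$. Its majorant is affine there. The slope is positive because $\rmd\Gamma$ does not charge $[\rho=0]$. So $\phi^*$ is eventually a positive constant, and $\kappa^*=\kappa$. \halmos

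\section{Proof of Theorem \ref{th:main}}\label{pfmain}

\subsection{The lower bound}\label{lower}

Take $0<j<\sqrt J$ and $h$ as in \eqref{dual}, and let $\rmd\Lambda_\theta=e^{\theta h}\rmd\Lambda$. Let $\tau$ be any time beyond which $h\,\rmd\Lambda$ vanishes. As $\theta\to0$, both $\rmd\Lambda_\theta/\rmd\Lambda$ and $\Hbar_\theta/\Hbar$ tend to 1 uniformly, and $\rmd q_\theta/\rmd\theta\to-q\int h\,\rmd\Lambda$.

By Theorem \ref{th:seq}, $\phi_\theta=1_{[0,\tau]}\,y_\theta/\Hbar_\theta$ is a schedule. So \eqref{dual} gives
\begin{equation}\label{info}
I(\theta)\le(1+o(1))\,|\phi_\theta|\le(1+o(1))\Bigl(B-\int_\tau^\infty y_\theta(t)\,\rmd t\Bigr),
\end{equation}
where $o(1)\to0$ as $\theta\to0$, uniformly in $B$ and in the design. Apply \eqref{vt} with a fixed prior on a sufficiently short interval about 0. The corresponding $\Lambda_\theta$ lie in $\mathcal N_\delta$, and $\liminf_B\int R_B(\Lambda_\theta)\pi(\theta)\rmd\theta\ge q^2j^2$. Letting $j\uparrow\sqrt J$ proves Part 1.

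\subsection{The first stage}\label{first}

From now on $\eta$ is fixed or equals $1/\log B$. We put $\eps=B^{-1/8}$ and take $B$ large. Call a probability \emph{negligible} if it is $O(B^{-k})$ for every $k$, uniformly in $p$, $F$ and $G$.

Give each station an infinite sequence of individuals, and imagine that it runs on after its allowance is spent. Let $K_j(t)$ be the cost at station $j$ up to the moment when some individual first reaches age $t$. Thus $L_j\ge t$ exactly when $K_j(t)\le b$. Extend $N_u$ and $N$ beyond $L$ by selecting stations $1,\dots,m$.

\begin{proposition}\label{p1}
The processes $N_u$ and $N$ are Poisson, with mean functions $m\Lambda$ and $-m\log\Hbar$. Define $t_-$ and $t_+$ by $x(t_-)=b/4$ and $x(t_+)=8b$. Then the event
\[
\Omega=\bigl[\,t_-\le L\le t_+,\ \text{ and }\ e^{-\eps}\le\wh H/\Hbar\le e^{\eps}\text{ on }[0,L]\,\bigr]
\]
fails with negligible probability.
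\end{proposition}

\noindent{\bf Proof.}\
The function $x$ increases continuously from $c$ to $\infty$, so $t_\pm$ exist.

Let $\mathcal G_t$ record, at every station, the histories to age $t$ of all individuals up to and including the first with $T>t$. Given $\mathcal G_t$, that individual has the law of one conditioned on $T>t$, and later ones are fresh. The ages $t$ at which the first individual to reach $t$ leaves are the record values at the station. These form a Poisson process with mean function $-\log\Hbar$ \cite[Sect.~4.1]{Res}, and the records which are failures form one with mean function $\Lambda$. The increments of both after $t$ are independent of $\mathcal G_t$.

Each $K_j$ is adapted and left continuous, so the selection of stations is predictable. Exactly $m$ are selected at each age, and different stations have no common jumps. Hence $N_u$ and $N$ have the continuous deterministic compensators $m\Lambda$ and $-m\log\Hbar$. They are Poisson by Watanabe's theorem \cite[Ch.~II]{Bre}.

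Wald's identity gives $\EE K_j(t)=x(t)$, so $P[L_j<t_-]\le1/4$. For the other direction, $L_j\ge t$ is impossible unless $c+t\le b$. In that case let $\sigma$ be the first $i$ for which $\sum_{l\le i}(c+T_l\wedge t)>b$ at station $j$. By Wald's identity $A(t)\EE\sigma\le2b$. If $L_j\ge t$, one of the first $\sigma$ individuals reaches $t$, so
\[
P[L_j\ge t]\le\Hbar(t)\EE\sigma\le2b/x(t).
\]
Thus $P[L_j\ge t_+]\le1/4$. Hoeffding's inequality now gives $P[L\notin[t_-,t_+]]\le2e^{-m/4}$.

Finally, $-\log\Hbar(t_+)\le\log(8b/c)$. The maximal form of Bernstein's inequality yields
\[
P\Bigl[\sup_{t\le t_+}\bigl|N(t)/m+\log\Hbar(t)\bigr|>\eps\Bigr]
\le2\exp\Bigl\{-\frac{m\eps^2}{2(\log(8b/c)+\eps)}\Bigr\},
\]
which is negligible. \halmos

\medskip
Computed with $\wh A$ in place of $A$, each of $\wh\phi$ and $\psi$ costs at most 1. On $\Omega$ the schedule \eqref{phi} therefore satisfies
\begin{equation}\label{cost}
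|\phi|\le e^\eps(1-2\eta)\le1-3\eta/2 .
\end{equation}
Also $x(L)\le8b\le4\eta m$ on $\Omega$. Using $\phi\ge\eta\psi$ and $\Hbar(t)\ge\Hbar(L)$, we obtain
\begin{equation}\label{key}
\frac1{\phi(t)\Hbar(t)}\le\frac{2e^\eps}{\eta}\sqrt{x(t)x(L)}
\le5\sqrt{\frac{m\,x(t)}{\eta}}\le10m,\qquad t\le L .
\end{equation}

\subsection{The variance of the chosen schedule}\label{var}

Put $v=\int_0^L\rmd C/\phi$. In this subsection assume $J<\infty$, and define
\[
D(t)=\int_t^\infty x\,\rmd\Lambda,\qquad
\omega(u)=\sup\{D(t):\ \Lbar(t)\le u\},\quad u>0 .
\]
By \eqref{xint}, $\omega\le J$ and $\omega(u)\to0$ as $u\downarrow0$. Since $x$ increases, $x(t)\Lbar(t)\le D(t)$.

Under \eqref{moment}, the schedule $A^{-1-a}$ shows that $J<\infty$, because it has finite cost and $A^{1+a}\rmd C\le x^{1+a}\rmd\Lambda$. H\"older's inequality then gives $\omega(u)=O(u^{a/(1+a)})$. Whenever $\eta=1/\log B$ we assume \eqref{moment}.

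We have $\Lbar(t_-)\le4J/b$, and so, for either choice of $\eta$,
\begin{equation}\label{beta}
\beta:=m\Lbar(t_-)\le\frac{4m}{b}D(t_-)\le\frac9\eta\,\omega(4J/b)\to0 .
\end{equation}

\begin{proposition}\label{p2}
Fix $\lambda>1$. There are nonnegative variables $s\le t_-$, $J^*$ and $\Delta$, determined by the extended first stage, such that $\EE J^*=J$, $J^*\to J$ in probability, $\EE\Delta\to0$, and on $\Omega$
\begin{equation}\label{three}
\int_0^s\frac{\rmd C}{\phi}\le\frac{\lambda e^{3\eps}J^*}{1-3\eta},\qquad
\int_s^L\frac{\rmd C}{\phi}\le5\Delta,\qquad
\frac1{\phi\Hbar}\le5m\Delta\ \text{ on }(0,s].
\end{equation}
\end{proposition}

\noindent{\bf Proof.}\
Let $J^*=m^{-1}\int_0^\infty\rmd N_u/(\phi^*\Hbar)$. It is distributed as an average of $m$ i.i.d.\ variables with mean $J$. On $\Omega$, using $\phi^*1_{[0,L]}$ as a competitor in the problem solved by $\wh\phi$ gives
\begin{equation}\label{Jhat}
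\int_{(0,L]}\frac{\rmd N_u}{m\wh\phi\wh H}=\wh J\le e^{2\eps}J^* .
\end{equation}

To replace $N_u/m$ by $\Lambda$ here, read the failures backwards from $t_-$. Put
\[
\zeta=\sup_{0\le t\le t_-}\bigl\{m\Lambda(t,t_-]-\lambda N_u(t,t_-]\bigr\}\ge0 .
\]
This is stochastically smaller than $\zeta_\infty=\sup_{u\ge0}\{u-\lambda\Pi(u)\}$, where $\Pi$ is a unit rate Poisson process. Since $\lambda>1$, the process $e^{\theta(u-\lambda\Pi(u))}$ is a supermartingale for small $\theta>0$. So $\zeta_\infty$ has an exponentially bounded tail. Define
\[
s=\inf\{t\ge0:\ m\Lbar(t)\le\zeta+1\},\qquad
\Delta=\Bigl\{\frac{\zeta+1}{\eta}\;\omega\Bigl(\frac{\zeta+1}{m}\Bigr)\Bigr\}^{1/2}.
\]
As $\omega$ is non-decreasing, replacing $\zeta$ by $\zeta_\infty$ can only increase $\EE\Delta$. Thus $\EE\Delta\to0$, by dominated convergence for fixed $\eta$, and by the power bound on $\omega$ for $\eta=1/\log B$.

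For large $B$ we have $\beta\le1$, so $s\le t_-$. If $s>0$ then $m\Lbar(s)=\zeta+1$. On $\Omega$ it follows that, for $t<s$,
\[
m\Lambda(t,s]=m\Lambda(t,t_-]+\beta-\zeta-1\le\lambda N_u(t,t_-]\le\lambda N_u(t,L].
\]
The function $1/(\wh\phi\wh H)$ is non-decreasing. Integrating the last inequality over its level sets gives
\[
\int_0^s\frac{\rmd\Lambda}{\wh\phi\wh H}\le\lambda\int_{(0,L]}\frac{\rmd N_u}{m\wh\phi\wh H}.
\]
This holds path by path, so the dependence of $\wh\phi$ on the data does not matter. Together with \eqref{Jhat} and $\phi\ge(1-3\eta)\wh\phi$, it proves the first bound in \eqref{three}.

For the second, \eqref{key} and the Cauchy--Schwarz inequality give
\[
\int_s^L\frac{\rmd\Lambda}{\phi\Hbar}\le5\sqrt{m/\eta}\int_s^\infty\sqrt x\,\rmd\Lambda
\le5\sqrt{m\Lbar(s)D(s)/\eta}\le5\Delta .
\]
For the third, let $0<t\le s$. Then $x(t)\le D(s)/\Lbar(s)\le mD(s)\le m\eta\Delta^2$, and we apply \eqref{key} again. \halmos

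\medskip
There is also a lower bound for $v$. Take $h$ as in \eqref{dual}. Since $t_-\to\infty$, its support eventually lies in $[0,L]$ on $\Omega$. The Cauchy--Schwarz inequality and \eqref{cost} give $(\int h\,\rmd\Lambda)^2\le|\phi|\,v\le v$. Hence $v\ge J-o(1)$ uniformly on $\Omega$. Since $\lambda>1$ was arbitrary,
\begin{equation}\label{vbounds}
J-o_P(1)\le v\le\frac{J}{1-3\eta}+o_P(1).
\end{equation}

\subsection{The second stage}\label{second}

Condition on an outcome of the extended first stage lying in $\Omega$, and write $\EE_1$ for the conditional expectation. Until \eqref{cond} we do not need $J<\infty$.

Run Stage 2 without its stopping clause. The individual costs are independent and lie in $[0,b]$, because $c+L\le b$. By \eqref{cost}, their sum has mean at most $(1-3\eta/2)B$ and variance at most $bB$. By Bernstein's inequality it exceeds $(1-\eta)B$ with probability at most $e^{-\eta m/5}$. So the stopping clause is used with negligible probability.

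For $0<t\le L$ the number at risk $Y(t)$ is binomial with mean $y(t)=B\phi(t)\Hbar(t)$. By \eqref{key}, $y(t)\ge B/(10m)$. The process $Y/y$ is a martingale, so Doob's inequality and the Chernoff bound at $L$ give
\[
P\Bigl[\sup_{0<t\le L}|Y(t)/y(t)-1|>\eps\Bigr]\le2e^{-\eps^2y(L)/3}.
\]
This too is negligible.

Let $N^*$ count the observed failures in Stage 2, and put $M=N^*-\int Y\rmd\Lambda$. Let $\chi$ be the predictable indicator of $|Y/y-1|\le\eps$. Define $Z$ on $[0,L]$ by
\[
Z(t)=1-\int_0^tZ(u-)\frac{\chi(u)}{Y(u)}\,\rmd M(u).
\]
Explicitly, $Z(t)=\exp(\int_0^t\chi\,\rmd\Lambda)\prod(1-\chi(T_i)/Y(T_i))$, the product being over observed failures up to $t$. So $Z$ is a martingale with values in $[0,1/q]$. Outside the two negligible events, $\wh q=S(L)Z(L)$. We have
\[
\EE_1Z(t)^2=1+\EE_1\int_0^t\frac{Z^2\chi}{Y}\,\rmd\Lambda
\le1+\int_0^t\frac{\EE_1Z(u)^2}{(1-\eps)y(u)}\,\rmd\Lambda(u).
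\]
By \eqref{key}, $v\le10m\Lambda(\infty)=o(B)$. Gronwall's inequality therefore gives
\[
\EE_1(Z(L)-1)^2\le\exp\Bigl\{\frac{v}{(1-\eps)B}\Bigr\}-1=(1+o(1))\frac vB .
\]
Also $0\le S(L)-q\le\Lbar(L)\le\Lbar(t_-)$. Hence, uniformly on $\Omega$,
\begin{equation}\label{cond}
B\,\EE_1(\wh q-q)^2\le(1+o(1))\bigl(q+\Lbar(t_-)\bigr)^2v+B\Lbar(t_-)^2+o(1).
\end{equation}
The right side is always $o(B)$, which proves consistency.

\medskip\noindent{\it The risk.}\
Let $J<\infty$. By \eqref{cond}, \eqref{beta} and Propositions \ref{p1} and \ref{p2},
\begin{equation}\label{risk}
R_B(\Lambda)\le(q^2+o(1))\Bigl\{\frac{\lambda e^{3\eps}J}{1-3\eta}+5\EE\Delta\Bigr\}+\beta^2+o(1)
=\frac{\lambda V}{1-3\eta}+o(1).
\end{equation}
The bounds on all the error terms depend on the model only through $q$, $J$ and $\omega$.

Now take any $B_k\to\infty$ and $\Lambda_k\in\mathcal N_{1/k}$. As $\Lambda$ is finite, both $\rmd\Lambda_k/\rmd\Lambda$ and $\Hbar_k/\Hbar$ tend to 1 uniformly. So $q_k\to q$, $J_k\to J$, and $\omega_k(u)\le2\omega(2u)$ for large $k$. Thus \eqref{risk} holds for $R_{B_k}(\Lambda_k)$. Letting $\lambda\downarrow1$ proves \eqref{upper}, and its version in Part 4.

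\medskip\noindent{\it Asymptotic normality.}\
Keep $\Lambda$ fixed, with $J<\infty$. Since $\Delta\to0$ in probability, it is enough to work conditionally along any sequence of first stage outcomes in $\Omega$ for which $\Delta\to0$. Along it, $v\ge J-o(1)$.

Consider the martingale $X=\sqrt{B/v}\,(Z-1)$. By Doob's inequality, $\sup_{t\le L}|Z(t)-1|\to0$ in probability. So its predictable variation satisfies
\[
\langle X\rangle(L)=\frac Bv\int_0^L\frac{Z^2\chi}{Y}\,\rmd\Lambda\to1\quad\text{in probability}.
\]
By \eqref{three}, the integrand of $X$ against $M$ is $O(\Delta)$ on $(0,s]$, and $(s,L]$ contributes $O(\Delta)$ to $\langle X\rangle$. The Lindeberg condition follows. By Rebolledo's theorem \cite[Theorem II.5.1]{ABGK}, these two facts imply that $X(L)\Rightarrow N(0,1)$ and that the sum of the squared jumps of $X$ tends to 1 in probability.

Since $Y(L)\to\infty$ in probability, the second conclusion gives $B\wh\sigma^2/(q^2v)\to1$ in probability. Finally, $\sqrt B(S(L)-q)\le\beta\to0$. With \eqref{vbounds}, this proves Part 3 and the rest of Part 4. \halmos

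\section{Proof of Theorem \ref{th:imp}}\label{pfimp}

\subsection{A ball on which the risk is bounded}

Let $\mathcal X$ be the set of continuous measures on $(0,\infty)$ with $\|\Lambda\|<\infty$, with the metric
\[
d(\Lambda,\Lambda')=\sum_{k\ge0}\sqrt{2^k\,|\Lambda-\Lambda'|(I_k)} .
\]
A Cauchy sequence converges in total variation on each $I_k$, and then in $d$ by Fatou's lemma. So $\mathcal X$ is complete. The measures of bounded support are dense in it. By Theorem \ref{th:fin}, the open set $\mathcal X\setminus\{0\}$ consists exactly of the models with $V<\infty$.

Convergence in $d$ implies that the law of $T_1^*$ converges in total variation. A design uses at most $\nu$ individuals and $\wh q$ is bounded, so each $R_B$ is continuous. By hypothesis, the relatively closed sets
\[
\{\Lambda:\ R_B(\Lambda)\le K_0\text{ for all }B\ge K_0\},\qquad K_0=1,2,\dots,
\]
cover $\mathcal X\setminus\{0\}$. By Baire's theorem, one of them contains an open ball $\mathcal B$, of radius $2r$ say. We may take its centre $\Lambda_0$ to be supported on a bounded interval $[0,\tau]$. Since $\Lambda(\infty)\le\|\Lambda\|^2$, the cured proportion has a lower bound $q_*>0$ on $\mathcal B$.

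\subsection{Proof of (i)}

Let $\Lambda$ be supported on $[0,\tau]$, with $d(\Lambda,\Lambda_0)<r$. Put $K=8\sqrt{K_0}/q_*$, and let $k$ be the largest integer with $2^kK\le r^2\sqrt B$. For large $B$ we have $k\ge1$ and $2^{k-1}>\tau$. Form $\Lambda'$ by adding to $\Lambda$ a mass $K/\sqrt B$, spread uniformly on $I_k$. Then $\Lambda'\in\mathcal B$, and for large $B$
\[
q-q'=q\bigl(1-e^{-K/\sqrt B}\bigr)\ge4\sqrt{K_0/B}.
\]
Let $E=[\,|\wh q-q|<2\sqrt{K_0/B}\,]$. Chebyshev's inequality gives $P_\Lambda(E)\ge3/4$ and $P_{\Lambda'}(E)\le1/4$.

Apply Part 2 of Theorem \ref{th:seq} with $\Lambda'$ as the reference measure and $u=1-1_{I_k}$. With $y$ computed under $\Lambda$,
\[
P_{\Lambda'}(E)\ge\EE_\Lambda\Bigl[1_E\exp\Bigl\{-\int_{I_k}Y\rmd\Lambda'\Bigr\}\Bigr]
\ge P_\Lambda(E)-\frac{K\,y(2^{k-1})}{\sqrt B}.
\]
Thus $y(2^{k-1})\ge\sqrt B/(2K)$, while $2^{k-1}>r^2\sqrt B/(4K)$. Put $\alpha=\min(1,r^2)/(4K)$. For all large $B$, uniformly over the $\Lambda$ considered,
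\begin{equation}\label{waste}
y(\alpha\sqrt B)\ge\alpha\sqrt B
\qquad\text{and}\qquad
\int_\tau^\infty y(t)\,\rmd t\ge\alpha^2B/2 .
\end{equation}

Let $V_0$ be the bound at $\Lambda_0$, and choose $V_1$ with $V_0<V_1<V_0/(1-\alpha^2/2)$. Repeat Section \ref{lower} at $\Lambda_0$. For small $|\theta|$, \eqref{waste} applies to $\Lambda_\theta$, so \eqref{info} becomes
\[
I(\theta)\le(1+o(1))(1-\alpha^2/2)B .
\]
Take $j$ close enough to $\sqrt J$, and then a prior on a short enough interval. By \eqref{vt},
\[
\liminf_B\int R_B(\Lambda_\theta)\pi(\theta)\,\rmd\theta\ge V_1 .
\]
We may also assume that the bound at $\Lambda_\theta$ is less than $V_1$ throughout this interval, since it tends to $V_0$ as $\theta\to0$. As $R_B(\Lambda_\theta)\le K_0$, the reverse Fatou lemma along integer $B$ yields a $\theta$ with $\limsup_BR_B(\Lambda_\theta)\ge V_1$. This $\Lambda_\theta$ has both properties in (i).

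\subsection{Proof of (ii)}

Suppose $W$ depends on $\xi$ alone. Then $y(t)=S(t)n_B(t)$ for $t>0$, where $n_B(t)=\EE\#\{i:W_i\ge t\}$ is non-increasing and does not depend on $\Lambda$. By Part 1 of Theorem \ref{th:seq},
\begin{equation}\label{sum}
\sum_{k\ge1}2^{k-2}\,n_B(2^{k-1})\le\int_0^\infty n_B(t)\,\rmd t\le B/q_* .
\end{equation}
Fix $k\ge1$ with $2^{k-1}>\tau$. For $|\theta|\le1$, add to $\Lambda_0$ a mass $e^\theta r^22^{-k}$, spread uniformly on $I_k$. This path stays in $\mathcal B$ and has the form in Theorem \ref{th:seq}, with $h=1_{I_k}$. Along it,
\[
I(\theta)\le e\,r^22^{-k}\,n_B(2^{k-1}),\qquad
-\frac{\rmd q_\theta}{\rmd\theta}\ge e^{-1}q_*r^22^{-k}.
\]
Since $R_B\le K_0$ on $\mathcal B$, \eqref{vt} with a fixed prior gives
\[
\liminf_{B\to\infty}\frac{2^k\,n_B(2^{k-1})}{B}\ge\frac{q_*^2r^2}{e^3K_0}.
\]
The right side is positive and does not depend on $k$. Summing over sufficiently many $k$ contradicts \eqref{sum}. \halmos

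\end{document}
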